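# A short proof of the optimal cell width theorem for multivariate frequency polygons on random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carbon and Duchesne (2024) studied the linear blend frequency polygon built from $\hat{\mathbf n}$ observations of a stationary mixing random field with values in $\mathbb R^d$. They showed that its integrated mean square error is asymptotically minimized by cell widths of order $\hat{\mathbf n}^{-1/(4+d)}$, and is then of order $\hat{\mathbf n}^{-4/(4+d)}$. We give a short, self-contained proof, with exact constants. It requires only vanishing cell widths, summable two-site strong mixing coefficients, and a $C^2$ density with square integrable second derivatives. As a complement, we shorten the proofs of their uniform, almost sure and $L^1$ results. That part assumes a Lipschitz density, bounded conditional densities, polynomial mixing and a lower restriction on the cell volume.

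**Keywords** Cell width · Frequency polygon · Integrated mean square error · Random field · Strong mixing

## 1 Introduction

This paper gives an elementary derivation of the integrated mean square error (IMSE) of the linear blend frequency polygon (LBFP) under spatial dependence. The LBFP, due to Terrell (1983) and Hjort (1986), interpolates a histogram multilinearly between the centres of its cells.

Let $\{X_{\mathbf i},\mathbf i\in\mathbb Z^N\}$ be a strictly stationary field with values in $\mathbb R^d$ and marginal density $f$. It is observed on $\mathcal I_{\mathbf n}=\prod_{l=1}^N\{1,\dots,n_l\}$, which contains $\hat{\mathbf n}=n_1\cdots n_N$ sites. Limits are taken as $\min_l n_l\to\infty$; the multi-index $\mathbf n$ may be confined to a subset of $\mathbb N^N$. For two $\sigma$-fields, put
$$\alpha(\mathcal A,\mathcal A')=\sup\{|P(G\cap G')-P(G)P(G')|:G\in\mathcal A,\ G'\in\mathcal A'\},$$
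and let $\alpha_{\mathbf i}=\alpha(\sigma(X_{\mathbf 0}),\sigma(X_{\mathbf i}))$. Carbon and Duchesne (2024), cited below as CD, assume that for finite sets of sites $S,S'$,
$$\alpha\big(\sigma(X_{\mathbf i},\mathbf i\in S),\sigma(X_{\mathbf i},\mathbf i\in S')\big)\le h(\operatorname{Card}S,\operatorname{Card}S')\,\varphi(\operatorname{dist}(S,S')),\tag{1}$$
where $h$ is nondecreasing in each variable and $\varphi$ decreases to zero.

For $d=1$, the optimal width was found by Scott (1985) for independent data, by Carbon et al. (1997) for mixing sequences and by Carbon (2006) for fields. The main theorem of CD, their Theorem 1, covers every $d$. It assumes $\varphi(t)=O(t^{-\rho})$ with $\rho>2N+3/2$, bounded conditional densities, three derivatives of $f$ and $f^{1/2}\in L^1$. Its proof bounds covariances cell by cell with Davydov's inequality, splits the lags at a cutoff depending on the widths, and recombines the cells through Riemann sums. Lejeune (2007) treats sampled processes in a similar way.

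We integrate over $x$ first. The covariance at a given lag then becomes an average of differences between coincidence probabilities, and a coin-tossing argument bounds it by $4\alpha_{\mathbf i}$ whatever the widths. Dominated convergence gives the integrated variance. For the bias, we write the mean of the estimator as the mean of $f$ at a randomly displaced point, so that one Taylor expansion suffices. No cutoff, Riemann sum approximation or quoted covariance inequality is needed, and $\rho>N$ is enough.

The ingredients have precedents. Our Lemma 1 adapts the random signs used by Rio (2017, Sect. 1.5) to bound the integrated variance of projection estimators. Mokkadem (1990) obtained a similar upper bound for kernel estimators. Up to its constant, Lemma 1 is also a case of the Hilbert space covariance inequality of Dehling and Philipp (1982). El Machkouri (2013) used dominated convergence over lags for the pointwise variance of the univariate polygon, under a maximal correlation condition. The $L^2$ treatment of the Taylor remainder is standard for kernel estimators (see, e.g., Kabgani and Lotfian 2026), and the averaging step in Lemma 3 is Fejér's lemma. Our contribution is to combine these devices so that they give the exact IMSE directly.

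Section 2 states the results and Section 3 gives two applications. Section 4 contains the lemmas, and Section 5 the proofs of the theorems. Theorem 1 uses only Lemmas 1–3. Theorem 2, on uniform convergence, is a complement and can be skipped together with Lemma 4. Throughout, $|\cdot|$ is the Euclidean norm and $C$ is a constant that may change from line to line.

## 2 Assumptions and main results

Let $b=b_{\mathbf n}\in(0,\infty)^d$ be the vector of cell widths and $B=b_1\cdots b_d$. As in CD, we always assume $b\to0$. Products of vectors, such as $bk$, are taken coordinatewise. The cells are
$$I_k=x_k+b\,[-\tfrac12,\tfrac12)^d,\qquad x_k=x_0+bk,\quad k\in\mathbb Z^d,$$
where the origin $x_0$ may depend on $\mathbf n$. Let $K_{\mathbf i}$ be the index of the cell containing $X_{\mathbf i}$, and let $\nu_k$ be the number of observations in $I_k$. The LBFP is
$$\hat f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}B}\sum_k\nu_kT_k(x)=\frac1{\hat{\mathbf n}B}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}T_{K_{\mathbf i}}(x),\qquad T_k(x)=\prod_{s=1}^d\Big(1-\frac{|x_s-x_{k,s}|}{b_s}\Big)_+.\tag{2}$$
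At $x=x_k+bu$ with $u\in[0,1)^d$, the only functions that can be nonzero are
$$T_{k+j}(x)=\prod_{s=1}^d u_s^{j_s}(1-u_s)^{1-j_s},\qquad j\in\{0,1\}^d,\tag{3}$$
so (2) is the estimator of CD. Note that $\sum_kT_k=1$, $\int T_k=B$ and $\int T_k^2=(2/3)^dB$.

**Assumption 1** $\sum_{\mathbf i\in\mathbb Z^N}\alpha_{\mathbf i}<\infty$.

**Assumption 2** The density $f$ is $C^2$, and its second partial derivatives $f_{st}$ are square integrable.

Write $\mathrm{IMSE}=\int E\{\hat f_{\mathbf n}(x)-f(x)\}^2dx$, and define
$$\kappa=\sum_{\mathbf i\in\mathbb Z^N}P(X_{\mathbf i}=X_{\mathbf 0})\ge1,\qquad Q(b)=\frac1{64}\Big\|\sum_{s=1}^db_s^2f_{ss}\Big\|_2^2+\frac1{720}\sum_{s=1}^db_s^4\|f_{ss}\|_2^2 .$$

**Theorem 1** *Under Assumptions 1 and 2, $\kappa$ is finite and*
$$\mathrm{IMSE}=\{1+o(1)\}\Big\{\frac{\kappa(2/3)^d}{\hat{\mathbf n}B}+Q(b)\Big\}.\tag{4}$$
*The function $A(a)=\kappa(2/3)^d/(a_1\cdots a_d)+Q(a)$ has a unique minimizer $a^*$ on $(0,\infty)^d$. For every choice of widths $b\to0$,*
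$$\liminf\ \hat{\mathbf n}^{4/(4+d)}\,\mathrm{IMSE}\ge A(a^*)>0,$$
*and $\hat{\mathbf n}^{4/(4+d)}\,\mathrm{IMSE}\to A(a^*)$ if and only if $\hat{\mathbf n}^{1/(4+d)}b\to a^*$. Thus the asymptotically optimal widths have exact order $\hat{\mathbf n}^{-1/(4+d)}$, and their IMSE has exact order $\hat{\mathbf n}^{-4/(4+d)}$.*

**Remark 1** This contains Theorem 1 of CD. By (1), $\alpha_{\mathbf i}\le h(1,1)\varphi(|\mathbf i|)$, so Assumption 1 holds whenever $\varphi(t)=O(t^{-\rho})$ with $\rho>N$. Their smoothness assumption implies Assumption 2. They also assume that pairs of observations have joint densities, which gives $\kappa=1$. Finally, expanding the square in $Q$ gives their coefficients $1/64+1/720=49/2880$ and $2/64=1/32$.

For uniform convergence we need different hypotheses.

**Assumption 3** Condition (1) holds with $\varphi(t)=O(t^{-\rho})$ for some $\rho\ge2N$. The density $f$ is Lipschitz. For all $\mathbf i\ne\mathbf 0$, $X_{\mathbf i}$ has a conditional density given $X_{\mathbf 0}$ that is bounded by a fixed constant $M$.

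Put
$$\psi=\Big(\frac{\log\hat{\mathbf n}}{\hat{\mathbf n}B}\Big)^{1/2},\qquad \delta_{\mathbf n}=h(\hat{\mathbf n},\lceil1/\psi\rceil)\,\psi^{\rho/N-1}B^{-2}.$$

**Theorem 2** *Suppose that Assumption 3 holds and $\psi\to0$. Let $D\subset\mathbb R^d$ be compact.*

*(i) If $\delta_{\mathbf n}\to0$, then $\sup_D|\hat f_{\mathbf n}-f|=O(|b|+\psi)$ in probability.*

*(ii) If $\sum_{\mathbf n}\delta_{\mathbf n}<\infty$, the sum being over all sufficiently large $\mathbf n$, then this rate holds almost surely, and $\int|\hat f_{\mathbf n}-f|\to0$ almost surely.*

**Remark 2** Theorems 2–4 of CD do not list the bound on conditional densities, but their proofs use it through their Lemmas 2, 4 and 8. With that bound, they follow from Theorem 2; we make no claim without it.

To see this, let $g(\mathbf n)=\prod_l(\log n_l)(\log\log n_l)^{1+\varepsilon}$. Raised to suitable negative powers, conditions (8), (9), (12) and (13) of CD say respectively that
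$$\frac{\psi^{\rho/N-3}}{B^3},\qquad \frac{\hat{\mathbf n}^{\tilde k}\psi^{\rho/N-2}}{B^3},\qquad \frac{\hat{\mathbf n}g(\mathbf n)\psi^{\rho/N-3}}{B^3},\qquad \frac{\hat{\mathbf n}^{\tilde k+1}g(\mathbf n)\psi^{\rho/N-1}}{B^2}$$
tend to zero. In each case they assume $\rho>3N$ or more, so $\psi\to0$. The first and third conditions come with $h(n,m)\le\min(n,m)$, which gives $\delta_{\mathbf n}\le C\psi^{\rho/N-2}B^{-2}$. The other two come with $h(n,m)\le C(n+m+1)^{\tilde k}$, which gives $\delta_{\mathbf n}\le C\hat{\mathbf n}^{\tilde k}\psi^{\rho/N-1}B^{-2}$. Hence $\delta_{\mathbf n}\to0$ in the first two cases. In the last two, $\delta_{\mathbf n}=o(1/\{\hat{\mathbf n}g(\mathbf n)\})$, which is summable.

## 3 Applications

### 3.1 Real-valued fields

Let $d=1$, under Assumptions 1 and 2. Then $A(a)=2\kappa/(3a)+49\|f''\|_2^2\,a^4/2880$, so
$$a^*=2\Big(\frac{15\kappa}{49\|f''\|_2^2}\Big)^{1/5}.$$
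For $\kappa=1$ this is the constant of Scott (1985) for independent data.

### 3.2 A chain with repeated values

Let $N=1$, and let $f$ satisfy Assumption 2. Suppose that each observation repeats the previous one with probability $\theta<1$, and is otherwise drawn afresh from $f$. Then $\alpha_i\le\theta^{|i|}=P(X_i=X_0)$. Theorem 1 applies with $\kappa=(1+\theta)/(1-\theta)$, although there are no joint densities when $\theta>0$. Sköld and Roberts (2003) found a similar inflation of the variance for kernel estimators based on Metropolis–Hastings output.

## 4 Preliminary lemmas

**Lemma 1** *Let $K,L$ be random elements of $\mathbb Z^d$, and let $L'$ have the law of $L$ and be independent of $K$. Then*
$$|P(K=L)-P(K=L')|\le4\alpha(\sigma(K),\sigma(L)).$$

*Proof* The numbers $\Delta(k,l)=P(K=k,L=l)-P(K=k)P(L=l)$ are absolutely summable and have sum zero. By the definition of $\alpha$, every set $S\subset\mathbb Z^d$ satisfies
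$$\Big|\sum_{k,l\in S}\Delta(k,l)\Big|\le\alpha(\sigma(K),\sigma(L)).$$
Choose $S$ by tossing a fair coin at each point of $\mathbb Z^d$. Both $k$ and $l$ lie in $S$ with probability $\frac14+\frac14\mathbf 1\{k=l\}$. The sum therefore has mean $\frac14\sum_k\Delta(k,k)=\frac14\{P(K=L)-P(K=L')\}$. □

**Lemma 2** *Under Assumption 1, $\kappa<\infty$ and $\hat{\mathbf n}B\int\operatorname{var}\hat f_{\mathbf n}(x)\,dx\to\kappa(2/3)^d$.*

*Proof* The numbers $c(m)=B^{-1}\int T_kT_{k+m}$ do not depend on $k$ or on the grid. They are nonnegative, sum to one and vanish outside $\{-1,0,1\}^d$, and $c(0)=(2/3)^d$. Let $X'$ be a copy of $X_{\mathbf 0}$ independent of the field, with cell index $K'$. By Fubini's theorem,
$$\gamma(\mathbf i):=\frac1B\int\operatorname{cov}\big(T_{K_{\mathbf 0}}(x),T_{K_{\mathbf i}}(x)\big)dx=E\,c(K_{\mathbf i}-K_{\mathbf 0})-E\,c(K'-K_{\mathbf 0}).$$
By (2) and stationarity,
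$$\hat{\mathbf n}B\int\operatorname{var}\hat f_{\mathbf n}(x)\,dx=\sum_{\mathbf i\in\mathbb Z^N}\gamma(\mathbf i)\prod_{l=1}^N\Big(1-\frac{|i_l|}{n_l}\Big)_+.\tag{5}$$
Lemma 1, applied to $K_{\mathbf 0}+m$ and $K_{\mathbf i}$, gives
$$|\gamma(\mathbf i)|\le\sum_mc(m)\,\big|P(K_{\mathbf 0}+m=K_{\mathbf i})-P(K_{\mathbf 0}+m=K')\big|\le4\alpha_{\mathbf i}.$$

Now fix $\mathbf i$. The variable $c(K_{\mathbf i}-K_{\mathbf 0})$ equals $c(0)$ if $X_{\mathbf i}=X_{\mathbf 0}$, and vanishes if $|X_{\mathbf i}-X_{\mathbf 0}|>2|b|$. Its mean thus tends to $c(0)P(X_{\mathbf i}=X_{\mathbf 0})$. Likewise $E\,c(K'-K_{\mathbf 0})\to c(0)P(X'=X_{\mathbf 0})$, which is zero because $X_{\mathbf 0}$ has a density. The product in (5) lies in $[0,1]$ and tends to one. Dominated convergence in (5) gives both assertions. □

**Lemma 3** *Under Assumption 2, $\int\{E\hat f_{\mathbf n}(x)-f(x)\}^2dx=Q(b)+o(|b|^4)$.*

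*Proof* Write $x=x_k+bu$ with $u\in[0,1)^d$. Take independent variables $J_s\sim\text{Bernoulli}(u_s)$ and $V_s$ uniform on $[-\frac12,\frac12)$, for $1\le s\le d$. Then $J$ takes the value $j$ with probability (3), and given $J=j$ the point $x_k+b(J+V)$ is uniform on $I_{k+j}$. Hence
$$E\hat f_{\mathbf n}(x)=Ef(x+bZ),\qquad Z=J-u+V.\tag{6}$$
The coordinates of $Z$ are independent and centred, with
$$q_s(x):=\tfrac12EZ_s^2=\tfrac12u_s(1-u_s)+\tfrac1{24}.$$
Whatever $x$, the density of $Z$ is at most one and vanishes outside $[-2,2]^d$.

Let $H$ be the Hessian of $f$. The remainder in the second order Taylor expansion of $f(x+y)$ about $x$ is
$$R(x,y)=\int_0^1(1-\tau)\,y^\top\{H(x+\tau y)-H(x)\}\,y\,d\tau .$$
Minkowski's inequality and the continuity of translations in $L^2$ give $\|R(\cdot,y)\|_2=o(|y|^2)$ as $y\to0$. Expanding (6), we get
$$E\hat f_{\mathbf n}(x)-f(x)=\sum_sb_s^2q_s(x)f_{ss}(x)+r(x),\qquad |r(x)|\le\int_{[-2,2]^d}|R(x,bz)|\,dz .$$
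By Minkowski's inequality again, $\|r\|_2=o(|b|^2)$. The sum over $s$ has $L^2$ norm $O(|b|^2)$, so
$$\int(E\hat f_{\mathbf n}-f)^2=\sum_{s,t}b_s^2b_t^2\int q_sq_t\,f_{ss}f_{tt}+o(|b|^4).\tag{7}$$

The function $q_sq_t$ is bounded by one and has the periods of the grid. Over a cell, $q_s$ depends only on $u_s$, and has mean $1/8$ and variance $1/720$. So $q_sq_t$ has mean $\mu_{st}=\frac1{64}+\frac1{720}\mathbf 1\{s=t\}$. For $F=f_{ss}f_{tt}\in L^1$, a change of variables gives
$$\int q_sq_tF-\mu_{st}\int F=\int_{[0,1]^d}\int q_s(x)q_t(x)\{F(x)-F(x+bz)\}\,dx\,dz .$$
This tends to zero by the continuity of translations in $L^1$. We may therefore replace $q_sq_t$ by $\mu_{st}$ in (7), and the sum becomes $Q(b)$. □

The last lemma serves only for Theorem 2. It combines spatial blocks, as in Tran (1990), with an exponential martingale, as in Freedman (1975). It uses the inequality of Ibragimov (1962): for bounded real $U,U'$,
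$$|\operatorname{cov}(U,U')|\le4\alpha(\sigma(U),\sigma(U'))\,\|U\|_\infty\|U'\|_\infty .$$

**Lemma 4** *Under Assumption 3, there is a constant $C$ such that, whenever $|b|\le1$ and $0<\psi\le1$,*
$$P\big(|\nu_k-E\nu_k|>C\psi\hat{\mathbf n}B\big)\le C(\hat{\mathbf n}^{-3}+B\delta_{\mathbf n})\qquad\text{for all }k .$$

*Proof* Cut $\mathcal I_{\mathbf n}$ into blocks along a grid of cubes of side $p=\lfloor\psi^{-1/N}\rfloor$. Colour the blocks with $2^N$ colours, according to the parities of their positions. Blocks of the same colour are more than $p$ apart. Fix a sign and a colour, with blocks $S_1,S_2,\dots$, and put
$$Y_j=\pm\psi\sum_{\mathbf i\in S_j}\{\mathbf 1(X_{\mathbf i}\in I_k)-P(X_{\mathbf i}\in I_k)\},\qquad |Y_j|\le\psi\operatorname{Card}S_j\le1 .$$
Each indicator has variance at most $MB$. At lag $\mathbf i\neq\mathbf 0$, the covariance is at most $C\min(B^2,|\mathbf i|^{-2N})$ in absolute value. These bounds sum to $O(B)$, as one sees by splitting at $|\mathbf i|=B^{-1/N}$. Hence $\sum_jEY_j^2\le C\psi^2\hat{\mathbf n}B=C\log\hat{\mathbf n}$.

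Let $W_j=E(e^{Y_j}\mid Y_1,\dots,Y_{j-1})$. The product $\prod_j(e^{Y_j}/W_j)$ has mean one. Also $\log W_j\le W_j-1$, and $EW_j-1\le EY_j^2$ because $e^y\le1+y+y^2$ for $|y|\le1$. By Markov's inequality, with probability at least $1-\hat{\mathbf n}^{-3}$,
$$\sum_jY_j\le3\log\hat{\mathbf n}+\sum_j\log W_j\le C\log\hat{\mathbf n}+\sum_j|W_j-EW_j| .$$
By Ibragimov's inequality and (1),
$$E|W_j-EW_j|=\operatorname{cov}\big(e^{Y_j}-1,\operatorname{sign}(W_j-EW_j)\big)\le8\psi\operatorname{Card}S_j\;h(\hat{\mathbf n},\lceil1/\psi\rceil)\,\varphi(p).$$
Since $\varphi(p)\le C\psi^{\rho/N}$, these expectations sum to at most $CB\delta_{\mathbf n}\log\hat{\mathbf n}$. So $\sum_j|W_j-EW_j|\le\log\hat{\mathbf n}$ except with probability at most $CB\delta_{\mathbf n}$. Take the union over signs and colours, and note that $(\log\hat{\mathbf n})/\psi=\psi\hat{\mathbf n}B$. □

## 5 Proofs

*Proof of Theorem 1* No $f_{ss}$ vanishes identically. Otherwise $f$ would be affine and nonnegative, hence constant, on each line parallel to the $s$-th axis, and could not have integral one. Therefore $Q(b)\ge c_0|b|^4$ for some $c_0>0$. Adding the integrated variance from Lemma 2 to the integrated squared bias from Lemma 3 now gives (4).

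With $a_{\mathbf n}=\hat{\mathbf n}^{1/(4+d)}b$, formula (4) reads
$$\hat{\mathbf n}^{4/(4+d)}\,\mathrm{IMSE}=\{1+o(1)\}\,A(a_{\mathbf n}).\tag{8}$$
The function $A$ is positive and continuous. Its sublevel sets are compact in $(0,\infty)^d$, since a bound on $A(a)$ bounds $|a|$ above and $a_1\cdots a_d$ away from zero. In the variables $y_s=a_s^2$, $Q$ is a positive definite quadratic form and $1/(a_1\cdots a_d)=\exp(-\frac12\sum_s\log y_s)$ is convex. Thus $A$ has exactly one minimizer $a^*$, and $A(a_{\mathbf n})\to A(a^*)$ if and only if $a_{\mathbf n}\to a^*$. The remaining assertions follow from (8). □

**Remark 3** Under the stronger hypotheses of CD, the same argument gives explicit remainders. Square integrable third derivatives make both translation errors in Lemma 3 of order $|b|$, so its remainder is $O(|b|^5)$. Conditional densities bounded by $M$ give $\gamma(\mathbf 0)=(2/3)^d+O(B)$ and $|\gamma(\mathbf i)|\le\min(MB,4\alpha_{\mathbf i})$ for $\mathbf i\ne\mathbf 0$. By (5), the error in Lemma 2 is then $O(B^{1-N/\rho})$.

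*Proof of Theorem 2* Since $f$ is Lipschitz, (6) gives $|E\hat f_{\mathbf n}-f|\le C|b|$ everywhere. By (2), $\hat f_{\mathbf n}(x)-E\hat f_{\mathbf n}(x)$ is a convex combination of the numbers $(\nu_k-E\nu_k)/(\hat{\mathbf n}B)$. At most $C/B$ indices $k$ occur as $x$ ranges over $D$, and $1/B\le\hat{\mathbf n}$ for large $\mathbf n$. Lemma 4 and a union bound give, for large $\mathbf n$,
$$P\Big\{\sup_D|\hat f_{\mathbf n}-f|>C(|b|+\psi)\Big\}\le C(\hat{\mathbf n}^{-2}+\delta_{\mathbf n}).$$
This proves (i). Since $\sum_{\mathbf n}\hat{\mathbf n}^{-2}<\infty$, the Borel–Cantelli lemma gives the rate in (ii). Applying it to a sequence of compact sets exhausting $\mathbb R^d$ shows that, almost surely, $\hat f_{\mathbf n}\to f$ at every point. Each $\hat f_{\mathbf n}$ is a probability density, so $\int|\hat f_{\mathbf n}-f|=2\int(f-\hat f_{\mathbf n})_+\to0$ by dominated convergence, as in Scheffé's lemma. □
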